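# Path-specific effects under mediator feedback: sharp bounds from steady-state snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent audit of pulse oximetry estimates the effect of race transmitted through oxygen readings $V$, using one summary of $V$ and one of the patient's other measurements $W$. Its identification formula assumes that $V$ does not act back on $W$. We determine how much survives when it does.

We consider continuous mediators, with densities bounded above and below, that update each other for $k$ rounds. There is no hidden confounding, and every update preserves each group's joint law. We show that the sharp bounds on the effect are given by linear programming, and that their growth is governed by the $W$–$V$ interaction in the log-odds of group membership. An $L_1$ measure of this interaction gives the worst-case bias per round. For outcome regressions with finitely many values, an $L_\infty$ measure is the exact exponential rate at which the bounds become trivial.

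In equilibrium, identification is all or nothing. Without interaction the effect is identified. With any interaction it can lie anywhere inside its trivial range, even for reversible, time-homogeneous, uniformly ergodic dynamics. In an explicit family, the optimal confidence interval at the null has length of order $\min\{1,k/\sqrt n\}$.

## 1 Introduction

Pulse oximeters miss low oxygen levels more often in Black patients than in White patients [1]. Zhang et al. [2] measure the consequences for ventilation with the *$V$-specific direct effect* (VDE). This is the effect of race $X$ on an outcome $Y$ through oximetry variables $V$, in the presence of other mediators $W$. They give a doubly robust estimator with finite-sample guarantees and find a small VDE on ventilation rates.

Their graphs allow $W\to V$, but not $V\to W$. Yet $W$ and $V$ summarize the same hours of an intensive care stay. During those hours, readings guide oxygen delivery, which changes blood gases and vital signs, which change the next readings. The authors list the absence of a temporal model as a limitation.

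One might hope that their formula remains approximately right when the mediators are in steady state and the groups have similar distributions. The closest results, summarized in Table 1, do not settle this.

**Table 1.** Identification of mediated effects.

| Study | Feedback | Data | Main restriction | Conclusion |
|---|---|---|---|---|
| [2, 3] | No | Snapshot | Ordered mediators | Identified |
| [4, 5] | Yes | Trajectory | Every update recorded | Identified |
| [6] | Yes | Snapshot | Gibbs equilibrium, no interaction | Identified |
| This work | Yes | Snapshot | Every update preserves the law | Sharp bounds for every $k$ and in equilibrium |

For continuous mediators in steady state, with densities bounded above and below, we make three contributions.

1. We characterize the identified set after $k$ rounds, find the worst-case bias per round, and find the exact exponent at which the bounds become trivial (Theorems 1–3).
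2. We show that the no-interaction condition of [6] cannot be relaxed at all when the dynamics are unknown. Any violation makes the equilibrium bounds trivial (Theorem 4). Randomly timed updates slow the growth of the bias from $k$ to $\sqrt k$ (Theorem 5).
3. We solve an example in which all five effects reported in [2] vanish while the effect with feedback approaches $\pm1/2$. It also gives a tight lower bound for confidence intervals (Section 4).

## 2 Preliminaries

**Notation.** We work within one stratum of the baseline covariates $Z$ and suppress it. With finitely many strata, sharp endpoints are averages of the stratum endpoints.

Let $p_0$ and $p_1$ be the densities of $(W,V)$ given $X=x_0$ and $X=x_1$, and let $d=\|p_0-p_1\|_1$. The outcome lies in $[0,1]$. Write $\mu(w,v)=\mathbb E[Y\mid x_1,w,v]$, with essential infimum $\underline\mu$ and essential supremum $\overline\mu$.

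**Assumption 1 (Positivity).** The mediators take values in $[0,1]^2$. The densities $p_x(w,v)$, $p_x(w\mid v)$ and $p_x(v\mid w)$ lie in $[1/M,M]$.

This assumption is in force throughout. No continuity is required, so vector mediators on cubes are covered by relabeling each cube with a measure isomorphism. Relations between functions hold almost everywhere. We use the row and column averages
$$
\mathsf R\phi(w)=\int\phi(w,v)\,p_0(v\mid w)\,dv,\qquad
\mathsf C\phi(v)=\int\phi(w,v)\,p_1(w\mid v)\,dw .
$$

**Structural causal models.** Each variable is drawn from a Markov kernel given its parents, with independent noise. A path-specific intervention supplies $x_0$ to some kernels and $x_1$ to the others [4]. In the model of [2], only the kernel of $V$ receives $x_0$, which gives
$$
\mathrm{VDE}_0=\int\mu\,p_1-\psi_0,\qquad \psi_0=\int\mu\,q_0,\qquad q_0(w,v)=p_1(w)\,p_0(v\mid w). \tag{1}
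$$

### 2.1 Related work

**Mediation over time.** Maxwell and Cole [7] showed that cross-sectional mediation analysis is biased in linear autoregressive models. Fully recorded trajectories permit identification and robust estimation [4, 5]. Recent sharp bounds for recanting witnesses [8] address a different obstruction, unknown dependence between counterfactuals.

**Equilibrium models.** Lauritzen and Richardson [9] interpret undirected edges as equilibria of feedback dynamics; see [10] for a recent extension. Shpitser, Tchetgen Tchetgen and Andrews [6] identify mediated effects in this setting. In our notation, their restriction is that the $W$–$V$ odds ratios do not depend on $X$. Theorem 4(a) is essentially their formula.

Without that restriction, $p_1(w\mid v)$ and $p_0(v\mid w)$ are incompatible conditionals. Measures of incompatibility and the associated Gibbs sampler are studied in [11, 12]. A Gibbs update forgets the variable's previous value, whereas ours may remember it.

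**Borrowed ideas.** The duality in Lemma 1 is a version of the duality between common priors and bets [13, 14]. Lemma 2 is a rounding result of the type in [15], proved by Lindenstrauss's extreme-point method [16]. Our ladder construction is a ratchet. The principle that kinetics can reshape a nonequilibrium stationary law is known in physics as Landauer's blowtorch theorem [17].

## 3 Pulse-oximetry bias under mediator feedback

**Definition 1 (Feedback model).** In group $x$, draw $W_0\sim p_x(w)$ and $V_0\sim p_x(v\mid W_0)$. For $t=1,\dots,k$, draw
$$
W_t\sim A^x_t(\cdot\mid W_{t-1},V_{t-1}),\qquad V_t\sim B^x_t(\cdot\mid W_t,V_{t-1}).
$$
Finally, draw $Y$ given $(X,W_k,V_k)$. The kernels are unknown but satisfy *steady state*: after each single update, the current pair has law $p_x$. The analyst observes the snapshot $(X,W_k,V_k,Y)$.

Supply $x_0$ to every kernel of $V$ and $x_1$ to all other kernels. The final mediator law and the effect are then
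$$
q_k=q_0A^1_1B^0_1\cdots A^1_kB^0_k,\qquad \psi_k=\int\mu\,q_k,\qquad \mathrm{VDE}_k=\int\mu\,p_1-\psi_k .
$$
For $k=0$ this is the model of [2]. The observed law does not depend on $k$ or on the kernels, so the estimator of [2] always targets $\mathrm{VDE}_0$. A value is *attainable* if some kernels satisfying Definition 1 produce it.

**Definition 2 (Interaction measures).** The pair $(p_0,p_1)$ is *additive* if $\log(p_0/p_1)=f(w)+g(v)$ for some $f,g$. Define
$$
J=\inf_{u,y\in L_1,\ \int u=1}\big\|u(w)\,p_0(v\mid w)-y(v)\,p_1(w\mid v)\big\|_1,
$$
$$
\Lambda=\inf_{f,g}\ \operatorname{osc}\big\{\log(p_0/p_1)-f(w)-g(v)\big\},
$$
where $\operatorname{osc}$ is the essential supremum minus the essential infimum.

Both measures depend only on the observed law. Additivity says that the propensity $P(X\mid W,V,Z)$, which [2] already fits, has no $W$–$V$ interaction on the logit scale.

**Lemma 1 (Witness).** *The conditions $J=0$, $\Lambda=0$ and additivity are equivalent. Moreover, $J\le\min\{d,\Lambda\}$ and $J<1$, and there is a function $\sigma$ with*
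$$
|\sigma|\le1,\qquad \mathsf C\sigma=0,\qquad \mathsf R\sigma=J. \tag{2}
$$

Think of $(1+\sigma)/2$ as the probability that a coin lands heads. The coin is fair under $p_1(\cdot\mid v)$ for every $v$, and biased under $p_0(\cdot\mid w)$ for every $w$. Updates with memory can accumulate this disagreement.

### 3.1 Bounding path-specific effects

Although $q_k$ is a product of $2k$ unknown kernels, its attainable values are described by linear constraints. Given a measurable partition $D_1,\dots,D_m$, a *plan* consists of nonnegative functions $\phi_{t,j}$ for $0\le t\le k$ and $\phi'_{t,j}$ for $1\le t\le k$. Each family sums to one over $j$, and
$$
\phi_{k,j}=\mathbf 1_{D_j},\qquad \mathsf R\phi'_{t,j}=\mathsf R\phi_{t,j},\qquad \mathsf C\phi_{t-1,j}=\mathsf C\phi'_{t,j}. \tag{3}
$$

**Theorem 1 (Sharp bounds).** *The attainable vectors $(q_k(D_j))_j$ are exactly the vectors $(\int\phi_{0,j}\,q_0)_j$ given by plans. If $\mu=\sum_j\mu_j\mathbf 1_{D_j}$, the attainable values of $\psi_k$ therefore form a closed interval. Its endpoints are the minimum and maximum of $\sum_j\mu_j\int\phi_{0,j}\,q_0$ over plans.*

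For general $\mu$, rounding $\mu$ to accuracy $\zeta$ changes the endpoints by at most $\zeta$. If $p_0,p_1,\mu$ are constant on the cells of a product grid, averaging a plan over cells preserves (3). The program is then finite, with size polynomial in $k$ and the number of cells.

Write $\rho=(1-J)/(1+J)$.

**Theorem 2 (Bias per round).** *Every feedback model satisfies*
$$
|\mathrm{VDE}_k-\mathrm{VDE}_0|\le kJ+5Md .
$$
*Conversely, if $\mu$ is an indicator with $\mathsf R\mu=1/2$, then both values $\mathrm{VDE}_0\pm\tfrac12(1-\rho^k)$ are attainable.*

Such an indicator exists for every pair of densities: take the event that $V$ exceeds its median under $p_0(\cdot\mid W)$. Since $\frac12(1-\rho^k)\ge kJ-(kJ)^2$, the worst-case bias is $(1+o(1))\,kJ$ whenever $Md\ll kJ\ll1$.

The behavior for large $k$ is governed by $\Lambda$.

**Theorem 3 (Exact exponent).** *For every set $D$ with Lebesgue measure in $(0,1)$,*
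$$
\lim_{k\to\infty}-\frac1k\log\min q_k(D)=\Lambda,
$$
*where the minimum is over feedback models. If $\Lambda>0$, the sharp bounds on $\psi_k$ converge to $\underline\mu$ and $\overline\mu$. For nonconstant $\mu$ with finitely many values, both gaps are $e^{-k\Lambda+o(k)}$. If $\Lambda=0$, then $q_k\ge c>0$ uniformly over $k$ and the kernels.*

### 3.2 Equilibrium and random timing

The extremal kernels above change from round to round. We now exclude this. Call a model *regular* if:

- its kernels do not depend on $t$;
- $A^x$ and $B^x$ are reversible with respect to $p_x$;
- $A^x(\cdot\mid w,v)\ge\delta\,p_x(\cdot\mid v)$ and $B^x(\cdot\mid w,v)\ge\delta\,p_x(\cdot\mid w)$ for some $\delta>0$, which may depend on the model.

The kernel $A^1B^0$ then dominates $\delta^2M^{-2}$ times Lebesgue measure. Hence $q_k$ converges geometrically to a unique equilibrium $q_\infty$, and $\psi_k\to\psi_\infty$. Holding either mediator fixed makes the other converge to its observed conditional law, as in [9]. The long-run results of such experiments therefore cannot distinguish regular models with the same snapshot law.

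**Theorem 4 (All or nothing).** *Suppose $\underline\mu<\overline\mu$.*

*(a) If $\log(p_0/p_1)=f(w)+g(v)$, every regular model has $q_\infty\propto e^{g(v)}p_1(w,v)$.*

*(b) Otherwise, the values of $\psi_\infty$ over regular models form exactly the interval $(\underline\mu,\overline\mu)$.*

The endpoints in (b) are approached by mechanisms of the same form in both groups. They mix ordinary Gibbs updates with Gibbs updates restricted to blocks that do not depend on $X$.

Finally, call a feedback model *lazy* if each update is independently skipped with probability $1/2$.

**Theorem 5 (Random timing).** *Every lazy model satisfies*
$$
|\mathrm{VDE}_k-\mathrm{VDE}_0|\le\big(\sqrt{k/2}+2M\big)\Lambda+3Md .
$$
*Conversely, there are absolute constants $c,k_0>0$ with the following property. For every $(p_0,p_1)$ and $k\ge k_0$, some indicator $\mu$ and some lazy model with time-homogeneous reversible kernels satisfy*
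$$
|\mathrm{VDE}_k-\mathrm{VDE}_0|\ge c\min\{1,J\sqrt k\}.
$$

## 4 An exactly solvable example

Let $\sigma(w,v)=\operatorname{sgn}(w-\frac12)\operatorname{sgn}(v-\frac12)$. For $0\le\epsilon\le1/2$, let $P_\epsilon$ be the snapshot law with balanced groups and
$$
p_1=1,\qquad p_0=1+\epsilon\sigma,\qquad Y=\mathbf 1[V>1/2].
$$
Each mediator is uniform in both groups, and $q_0=p_0$. Consequently the five quantities computed in [2] (TE, NDE, NIE, NIE\* and VDE) are all zero.

**Proposition 6 (Checkerboard).** *Under $P_\epsilon$ we have $J=d=\epsilon$ and $\Lambda=\log\frac{1+\epsilon}{1-\epsilon}$. The attainable effects are exactly those with*
$$
|\mathrm{VDE}_k|\le\frac12\left\{1-\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^k\right\}.
$$

For $\epsilon=0.01$, every propensity lies between $0.497$ and $0.503$. The sharp bounds are about $\pm1$ percentage point after one round and $\pm19$ points after 24 rounds. For these densities the two bounds of Theorem 5 match: the worst-case bias over outcomes and lazy models has order $\min\{1,\epsilon\sqrt k\}$ for $k\ge k_0$.

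At $\epsilon=0$ the effect is identified and equals zero. Finite samples cannot exclude a small interaction, however, and this limits inference.

**Corollary 7 (Finite-sample limit).** *Consider an interval computed from $n$ independent snapshots.*

*(a) Fix $k\ge1$. Suppose the interval has 95% coverage of $\mathrm{VDE}_k$ in every feedback model with snapshot law in $\{P_\epsilon\}$. Under $P_0$, its length is at least $1-e^{-k/(2\sqrt n)}$ with probability at least $3/4$. Some such interval has expected length at most $\min\{1,22k/\sqrt n\}$ under $P_0$.*

*(b) Suppose it has 95% coverage of $\mathrm{VDE}_\infty$ in every regular model with snapshot law in $\{P_\epsilon\}$. Under $P_0$, its length is at least $1$ with probability at least $0.9$, for every $n$.*

## 5 Discussion

Formula (1) cannot be extended to mediator feedback on the strength of steady state and good overlap alone. When the groups are similar, it is accurate as long as $kJ\ll1$, and it can be wrong by a constant once $k$ is of order $1/J$. Theorem 1 turns an assumed number of rounds into sharp sensitivity bounds. In equilibrium, an informative conclusion requires exact additivity or information about the dynamics, such as recorded trajectories.

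**Limitations.** These are worst-case results. We have not reanalyzed MIMIC-IV or eICU, and we do not claim that physiology resembles the extremal kernels. The upper bounds require steady state after each single update. The constructions use continuous mediators and need not be available for a chain with few states. The bounds of Theorem 5 need not match when $\Lambda$ or $d$ is much larger than $J$.

**Broader impact.** A small snapshot VDE supports a finding of little device-mediated disparity only together with an assumption about feedback. Audits should state that assumption.

## A Proofs

Write $a=p_1(w\mid v)$, $b=p_0(v\mid w)$, $A_t=A_t^1$ and $B_t=B_t^0$. The kernels $A_t^0$ and $B_t^1$ do not affect $q_k$. Unless specified otherwise, we take them to be Gibbs updates.

Since $A_t$ leaves $v$ unchanged and preserves $p_1$, it preserves every measure $y(v)\,a$. Likewise, $B_t$ preserves every measure $u(w)\,b$. Equivalently,
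$$
\mathsf C A_t\phi=\mathsf C\phi,\qquad \mathsf R B_t\phi=\mathsf R\phi. \tag{4}
$$
Such kernels map bounded densities to bounded densities, so the process almost surely avoids any given null set. Where a construction below would condition on an event of probability zero, the kernel leaves the state unchanged.

### A.1 Two helper lemmas

**Lemma 2 (Rounding).** *Let $\phi_1,\dots,\phi_m\ge0$ sum to one. There is a measurable partition $E_1,\dots,E_m$ with $\mathsf R\mathbf 1_{E_j}=\mathsf R\phi_j$, $\mathsf C\mathbf 1_{E_j}=\mathsf C\phi_j$ and $E_j\subseteq\{\phi_j>0\}$.*

*Proof.* Consider the nonnegative tuples $(f_j)$ that sum to one, have the required row and column averages, and satisfy $f_j=0$ wherever $\phi_j=0$. They form a nonempty, convex, weak\*-compact subset of $(L_\infty)^m$. By the Krein–Milman theorem it has an extreme point $f$.

Suppose $f$ is not a tuple of indicators. Then $f_i,f_j\ge c>0$ on a set $F$ of positive measure, for some $i\ne j$. By the Lebesgue density theorem, $F$ fills more than $8/9$ of some square. Divide this square into nine squares of side $h$. For a positive-measure set of points $(w,v)$ in the lower left square, all nine points $(w+\alpha h,v+\beta h)$, $\alpha,\beta\in\{0,1,2\}$, lie in $F$.

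On each such grid choose values $\chi$, with $\max|\chi|=c$, such that $\chi b$ sums to zero over $\beta$ for each $\alpha$, and $\chi a$ sums to zero over $\alpha$ for each $\beta$. These are six homogeneous equations in nine unknowns, and Gaussian elimination selects a solution measurably. Set $\chi=0$ off the grids.

Then $\mathsf R\chi=\mathsf C\chi=0$. Both perturbations $(f_i\pm\chi,\ f_j\mp\chi)$ are feasible, which contradicts extremality. ∎

A *reference pair* is $(r,r')=(u(w)\,b,\ y(v)\,a)$ with $u,y\ge0$ and $\int u=1$. Its *defect* is $\eta=\|r-r'\|_1$. Every reference pair satisfies $rB_t=r$ and $r'A_t=r'$.

**Lemma 3 (Reference pairs).**

*(i) The infimum of the defects is $J$.*

*(ii) For each $\lambda>\Lambda$, and for $\lambda=0$ in the additive case, some reference pair satisfies $e^{-\lambda}r\le r'\le r$, with $r$ bounded above and away from zero. Its defect is at most $\lambda$.*

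*(iii) Any two reference pairs satisfy $\|u_1-u_2\|_1\le2M(\eta_1+\eta_2)$. Every reference pair satisfies $\|r-q_0\|_1\le2M\eta+3Md$.*

*Proof.* (i) In the definition of $J$, replace $(u,y)$ by $(|u|,|y|)/\int|u|$. This does not increase the norm.

(ii) Choose $f,g$ giving oscillation at most $\lambda$. Their sum is bounded, so each is bounded by Fubini's theorem. Take $r\propto e^{-f}p_0$ with integral one. Take $r'\propto e^gp_1$, scaled so that $\operatorname{ess\,sup}(r'/r)=1$. The defect is at most $1-e^{-\lambda}\le\lambda$.

(iii) Let $G$ be the kernel on $w$ that draws $v\sim p_0(\cdot\mid w)$ and then $w'\sim p_1(\cdot\mid v)$. Its density is at least $1/M$, so it contracts $L_1$ distances between probability densities by the factor $1-1/M$.

The $v$-marginal of $r$ is within $\eta$ of $y$. Thus $uG$ is within $\eta$ of the $w$-marginal of $r'$, which is within $\eta$ of $u$. Therefore
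$$
\|u_1-u_2\|_1\le2\eta_1+2\eta_2+(1-1/M)\|u_1-u_2\|_1,
$$
which is the first claim. The pair $(p_0,p_1)$ is a reference pair with defect $d$, and $\|p_0-q_0\|_1\le d$. Hence $\|r-q_0\|_1\le2M(\eta+d)+d\le2M\eta+3Md$. ∎

### A.2 Proof of Lemma 1

Lemma 3 and the pair $(p_0,p_1)$ give $J\le\min\{d,\Lambda\}$. So additivity implies $\Lambda=0$, which implies $J=0$.

Suppose $J=0$, and take reference pairs with defects tending to zero. By Lemma 3(iii), the $u_n$ converge in $L_1$. Hence so do $u_nb$, $y_na$ and $y_n$. The limits satisfy $ub=ya$ and $\int u=1$. Since $a,b>0$, we have $u(w)>0$ if and only if $y(v)>0$, for almost every $(w,v)$. Both functions are therefore positive almost everywhere, and taking logarithms gives additivity.

Finally, $J$ is the $L_1$ distance from $b$ to the subspace $\{ub-ya:\int u=0\}$. By the Hahn–Banach theorem, some $|\sigma|\le1$ annihilates this subspace and has $\int\sigma b=J$. Annihilation means that $\mathsf C\sigma=0$ and $\mathsf R\sigma$ is constant. This proves (2). If $J\ge1$, then $\sigma=1$, contradicting $\mathsf C\sigma=0$. ∎

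### A.3 Proof of Theorem 1

Given kernels, set $\phi_{k,j}=\mathbf 1_{D_j}$, $\phi'_{t,j}=B_t\phi_{t,j}$ and $\phi_{t-1,j}=A_t\phi'_{t,j}$. By (4) this is a plan, and $q_k(D_j)=\int\phi_{0,j}\,q_0$.

Conversely, take a plan. Use Lemma 2 to round its families to partitions $(E_{t,j})_j$ and $(E'_{t,j})_j$, with $E_{k,j}=D_j$. Define the kernels as follows.

- From $(w,v)\in E_{t-1,j}$, the kernel $A_t$ redraws $w$ from $p_1(\cdot\mid v)$ conditioned on $E'_{t,j}$.
- From $(w,v)\in E'_{t,j}$, the kernel $B_t$ redraws $v$ from $p_0(\cdot\mid w)$ conditioned on $E_{t,j}$.

By (3), each source set has the same conditional probability as its destination. Hence $A_t$ preserves $p_1$ and $B_t$ preserves $p_0$. The index $j$ never changes along a trajectory, so
$$
q_k(D_j)=q_0(E_{0,j})=\int p_1(w)\,\mathsf R\phi_{0,j}(w)\,dw=\int\phi_{0,j}\,q_0 .
$$
The plans form a convex, weak\*-compact set, so the objective ranges over a closed interval. ∎

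For a partition $(D,D^c)$ we will specify only the functions for $D$. Their complements then satisfy (3) automatically.

### A.4 Proof of Theorem 2

*Upper bound.* Put $\phi_k=\mu$, $\phi'_t=B_t\phi_t$ and $\phi_{t-1}=A_t\phi'_t$. All take values in $[0,1]$. For a reference pair with defect $\eta$, invariance gives
$$
\int r(\phi_{t-1}-\phi_t)=\int r(\phi_{t-1}-\phi'_t)=\int(r-r')(\phi_{t-1}-\phi'_t).
$$
This is at most $\eta$ in absolute value. Summing over $t$ and using Lemma 3(iii),
$$
|\psi_k-\psi_0|=\Big|\int q_0(\phi_0-\phi_k)\Big|\le k\eta+2M\eta+3Md .
$$
Let $\eta\to J$ and use $J\le d$.

*Lower bound.* Let $D$ satisfy $\mathsf R\mathbf 1_D\le(1+J)/2$. Starting from $\phi_k=\mathbf 1_D$, define
$$
\phi'_t=\frac{1+\sigma}{1+J}\,\mathsf R\phi_t,\qquad \phi_{t-1}=(1-\sigma)\,\mathsf C\phi'_t. \tag{5}
$$
These functions are nonnegative, and they satisfy (3) by (2). If $\mathsf R\phi_t\le\beta\le(1+J)/2$, then
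$$
\phi'_t\le1,\qquad \mathsf C\phi'_t\le\frac{\beta}{1+J}\le\frac12,\qquad \phi_{t-1}\le1,\qquad \mathsf R\phi_{t-1}\le\rho\beta .
$$
By induction, (5) is a plan. The last inequality is an equality when $\mathsf R\phi_t\equiv\beta$.

If $\mu=\mathbf 1_D$ and $\mathsf R\mu=1/2$, then $\psi_0=1/2$, and Theorem 1 gives a model with $\psi_k=\rho^k/2$. The same construction for $D^c$ gives $\psi_k=1-\rho^k/2$. ∎

### A.5 Proof of Theorem 3

*Lower bound on $q_k$.* Take the pair in Lemma 3(ii). If $q\ge cr$, then $qA_t\ge cr'\ge ce^{-\lambda}r$, and so $qA_tB_t\ge ce^{-\lambda}r$. Thus $q_k\ge c_\lambda e^{-k\lambda}$ for every $\lambda>\Lambda$, with $c_\lambda>0$ independent of $k$ and the kernels. If $\Lambda=0$, Lemma 1 allows $\lambda=0$, which settles that case.

*Upper bound on $\min q_k(D)$.* Suppose $0<\lambda<\Lambda$, so that $J>0$. For functions with values in $[0,1]$, write $\phi\rightsquigarrow\tilde\phi$ if some $\phi'$ with values in $[0,1]$ satisfies
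$$
\mathsf R\phi'\ge\mathsf R\phi,\qquad \mathsf C\tilde\phi\ge\mathsf C\phi' .
$$
A chain $\mathbf 1_D=\phi_k\rightsquigarrow\cdots\rightsquigarrow\phi_0$ implies $\min q_k(D)\le\int\phi_0\,q_0$. To see this, work backward from $t=k$. Multiply $\phi'_t$ by a function of $w$ in $[0,1]$, and then $\phi_{t-1}$ by a function of $v$ in $[0,1]$, to turn the inequalities into equalities. The result is a plan. We build a chain in three steps.

**Step 1: reaching a small constant.** Taking $\phi'=\mathsf R\mathbf 1_D$ shows that $\mathbf 1_D\rightsquigarrow1-M^{-2}|D^c|$, a constant in $(0,1)$.

For a constant $\beta\in(0,1)$, put $c=\min\{\beta,1-\beta\}/2$. Taking $\phi'=\beta+c(\sigma-J)$ shows that $\beta\rightsquigarrow\beta-cJ$. Iteration drives the constant to zero.

**Step 2: a contracting pair.** We claim that there are bounded functions $F\ge1/2$ and $F'\ge0$ with
$$
\mathsf RF'\ge\mathsf RF,\qquad e^{-\lambda}\,\mathsf CF\ge\mathsf CF'. \tag{6}
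$$
Consider the convex cone in $L_1\times L_1$ formed by the pairs
$$
\big(\mathsf R(F'-F),\ \mathsf C(e^{-\lambda}F-F')\big),\qquad F,F'\ge0\text{ bounded}.
$$
Suppose its closure omits $(1,1)$. Separation gives a nonzero $(u,y)\in L_\infty\times L_\infty$ whose pairing with the cone is nonpositive. Varying $F$ and $F'$ separately yields
$$
e^{-\lambda}\,ya\le ub\le ya .
$$
Since $\lambda>0$, this forces $y\ge0$ and then $u\ge0$. As in Section A.2, both are positive almost everywhere. Taking logarithms gives $\Lambda\le\lambda$, a contradiction.

The cone therefore contains a pair $(1-h_1(w),\,1-h_2(v))$ with $h_1,h_2$ bounded and $\|h_i\|_1\le e^{-\lambda}/(2M)$. Add $|h_1|$ to the corresponding $F'$, and add $e^\lambda|h_2|+1/2$ to $F$. The first coordinate becomes at least $1/2-e^\lambda M\|h_2\|_1\ge0$. The second becomes at least $1-M\|h_1\|_1\ge0$. This proves (6).

**Step 3: iteration.** Rescale $F$ and $F'$ by a common factor so that both are at most one. After a number $k_1$ of links that does not depend on $k$, Step 1 reaches a constant $\beta\le F$. By (6),
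$$
\beta\rightsquigarrow e^{-\lambda}F\rightsquigarrow e^{-2\lambda}F\rightsquigarrow\cdots .
$$
Hence $\min q_k(D)\le e^{-\lambda(k-k_1)}$ for $k>k_1$. Letting $\lambda$ tend to $\Lambda$ in both bounds proves the limit.

For the upper endpoint of $\psi_k$, apply the limit to $D=\{\mu<\overline\mu-\zeta\}$ and let $\zeta\to0$. There is nothing to prove if $D$ is null. If $\mu$ has finitely many values, then $\overline\mu-\psi_k$ lies between two positive multiples of $q_k(\mu<\overline\mu)$, which gives the rate. The lower endpoint is symmetric. ∎

### A.6 Proof of Theorem 4

(a) The measure $e^gp_1=e^{-f}p_0$ is preserved by both $A^1$ and $B^0$. After normalization it is the unique equilibrium.

(b) Here $J>0$. Fix a set $E$ of positive measure and $\zeta\in(0,1/5)$. We construct a regular model with $q_\infty(E)\ge1-5\zeta$. It consists of a ladder that moves mass upward, a bridge from the top rung, and a trap inside $E$.

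**The partition.** Choose $c>0$ such that $U=\{w:\mathsf R\mathbf 1_E(w)\ge c\}$ has positive measure. Define
$$
\phi_{\rm br}=\theta\,\frac{\mathbf 1_U(w)}{\mathsf C\mathbf 1_U(v)},\qquad
\phi_{\rm tr}=\frac{\mathsf R\phi_{\rm br}(w)}{\zeta}\,\frac{\mathbf 1_E(w,v)}{\mathsf R\mathbf 1_E(w)},
$$
with $\phi_{\rm tr}=0$ for $w\notin U$. Both are bounded by constant multiples of $\theta$. Fix $\theta>0$ so that their sum is at most $\zeta$. Note that $\mathsf C\phi_{\rm br}=\theta$ and $\mathsf R\phi_{\rm tr}=\mathsf R\phi_{\rm br}/\zeta$.

Take an integer $N\ge1/(2\theta J\zeta)$ and set
$$
\phi_j=\frac{1-\zeta}{2N}\big(1+(-1)^j\sigma\big)\quad(1\le j\le2N),\qquad \phi_{2N+1}=\phi_{\rm br},\qquad \phi_{2N+2}=\phi_{\rm tr}.
$$
The remainder $\phi_0=1-\sum_{j\ge1}\phi_j$ lies in $[0,\zeta]$. Round these functions by Lemma 2 to sets $E_0,\dots,E_{2N+2}$, so that $E_{2N+2}\subseteq E$. A state in $E_j$ has *label* $j$.

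**The kernels.** Form $V$-blocks by merging the labels $(1,2),(3,4),\dots,(2N+1,2N+2)$. Form $W$-blocks by merging $(2,3),(4,5),\dots,(2N,2N+1)$. In each case an unmerged label is a block by itself.

Let $\bar A^x$ redraw $w$ from $p_x(\cdot\mid v)$ conditioned on the current $W$-block. Let $\bar B^x$ redraw $v$ from $p_x(\cdot\mid w)$ conditioned on the current $V$-block. These kernels are conditional expectations under $p_x$, so they are reversible.

**The label chain.** Under $\bar A^1$ and $\bar B^0$, the odds between two merged labels do not depend on the state. The label is therefore a Markov chain on $\{1,\dots,2N+2\}$. Both updates preserve the probability vector $\pi$ given by these odds:
$$
\frac{\pi_{2i}}{\pi_{2i-1}}=\frac1\rho\ \ (i\le N),\qquad
\frac{\pi_{2i+1}}{\pi_{2i}}=1\ \ (i<N),\qquad
\frac{\pi_{2N+1}}{\pi_{2N}}=\frac{2N\theta}{1-\zeta},\qquad
\frac{\pi_{2N+2}}{\pi_{2N+1}}=\frac1\zeta .
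$$
Summing a geometric series,
$$
\sum_{j\le2N}\pi_j\le\frac{1+\rho}{1-\rho}\,\pi_{2N}=\frac{\pi_{2N}}{J}\le\frac1{2N\theta J}\le\zeta .
$$
Also $\pi_{2N+1}\le\zeta$, so $\pi_{2N+2}\ge1-2\zeta$.

The transition matrix of one round is irreducible and has a positive diagonal. Hence there is $L$ such that any $L$ or more alternating block updates take each nonzero label to $2N+2$ with probability at least $1-3\zeta$.

**Regularity.** Independently replace each update, with probability $\delta=\zeta/L$, by an unrestricted Gibbs draw. The resulting model is regular.

Condition on the times of the unrestricted draws, counting the draw of $V_0$ as one of them. Just after the last such draw, the label is zero with probability at most $\zeta$, because $\mathsf R\phi_0,\mathsf C\phi_0\le\zeta$. The final $L$ updates include an unrestricted draw with probability at most $\zeta$. Therefore $q_k(E)\ge1-5\zeta$ whenever $2k\ge L$, and the same bound holds for $q_\infty$.

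**Conclusion.** Taking $E=\{\mu>\overline\mu-\zeta\}$ or $E=\{\mu<\underline\mu+\zeta\}$ brings $\psi_\infty$ arbitrarily close to either endpoint. Along a line segment between the kernels of two regular models, the models remain regular with a common $\delta$. Each $\psi_k$ is continuous along the segment and the convergence to $\psi_\infty$ is uniform, so all intermediate values occur. The endpoints do not occur, because $q_\infty\ge\delta^2M^{-2}$. ∎

### A.7 Proof of Theorem 5

*Upper bound.* Write $A_t=(\mathrm{Id}+\bar A_t)/2$, and take the pair in Lemma 3(ii). Then $r'\bar A_t=r'$. Let $\tilde A_t$ apply $\bar A_t$ with the state-dependent probability $r'/(2r)$ and otherwise do nothing. It preserves $r$:
$$
r\tilde A_t=r-\tfrac12r'+\tfrac12r'\bar A_t=r .
$$
So the chain with kernels $\tilde A_t,B_t$, started from $r$, has law $r$ at all times.

This chain differs from the original chain started from $r$ only in the laws of $k$ coin flips. Each flip has conditional Kullback–Leibler divergence at most $(1-r'/r)^2\le\lambda^2$ from a fair flip. By the chain rule and Pinsker's inequality, the two final laws are within $\lambda\sqrt{k/2}$ in total variation. By the triangle inequality and Lemma 3(iii),
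$$
|\psi_k-\psi_0|\le\lambda\sqrt{k/2}+\|q_0-r\|_1\le\big(\sqrt{k/2}+2M\big)\lambda+3Md .
$$
Let $\lambda\downarrow\Lambda$.

*Lower bound.* Assume $J>0$. All constants below are absolute. Let $N=\lfloor c_1\sqrt k\rfloor$, where $c_1$ is fixed at the end and $k_0$ ensures $N\ge2$. Put $\tau=\min\{J,1/N\}$ and $\gamma=(1+\tau)/(1-\tau)$, so that $2\tau\le\log\gamma\le3\tau$.

Round the functions $(1+(-1)^j\tau\sigma/J)/(2N)$, $1\le j\le2N$, by Lemma 2. Use the lazy versions of the block updates in Section A.6, without bridge, trap or unrestricted draws.

Let $\nu_t$ be the label law after $t$ rounds. Then $\nu_0(j)=(1+(-1)^j\tau)/(2N)$, and the invariant law is $\pi_j\propto\nu_0(j)\gamma^{\lceil j/2\rceil}$. Since $\gamma^N\le e^3$, we have $\pi_j\asymp1/N$.

Put $f_t=\nu_t/\pi-1$, and take all norms with respect to $\pi$. The function $f_0$ has mean zero and decreases by an amount of order $\tau$ from each pair of labels to the next. Hence
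$$
\|f_0\|_1\asymp\|f_0\|_2\asymp N\tau. \tag{7}
$$

Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections that average over $W$-blocks and $V$-blocks. For $f$ with mean zero, Cauchy–Schwarz gives $\max_jf(j)^2\le2N\sum_j(f(j+1)-f(j))^2$. Therefore
$$
\|f-\Pi_1f\|_2^2+\|f-\Pi_2f\|_2^2=\sum_j\frac{\pi_j\pi_{j+1}}{\pi_j+\pi_{j+1}}\big(f(j+1)-f(j)\big)^2\ge\frac{c_2}{N^2}\|f\|_2^2 .
$$
One round maps $f_{t-1}$ to $f'=(f_{t-1}+\Pi_1f_{t-1})/2$ and then to $f_t=(f'+\Pi_2f')/2$. By Pythagoras,
$$
\|f_{t-1}\|_2^2-\|f_t\|_2^2=3\|f'-\Pi_1f'\|_2^2+\tfrac34\|f'-\Pi_2f'\|_2^2\ge\frac{3c_2}{4N^2}\|f_t\|_2^2 .
$$
For small enough $c_1$, iterating this inequality and using (7) gives $\|f_k\|_2\le\frac12\|f_0\|_1$. Then
$$
\sum_j|\nu_k(j)-\nu_0(j)|=\|f_k-f_0\|_1\ge\tfrac12\|f_0\|_1\gtrsim\min\{1,J\sqrt k\}.
$$
Take $\mu$ to be the indicator of the labels with $\nu_k(j)>\nu_0(j)$. ∎

### A.8 Proofs of Proposition 6 and Corollary 7

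*Proposition 6.* The checkerboard function satisfies $\mathsf C\sigma=0$ and $\mathsf R\sigma=\epsilon$. Every reference pair therefore has defect at least $\int\sigma(r-r')=\epsilon$. Since $d=\epsilon$, we get $J=\epsilon$.

If $q\ge cp_0$, then $qA_t\ge c(1-\epsilon)p_1\ge c\rho\,p_0$, and $B_t$ preserves the last bound. Thus $q_k\ge\rho^kp_0$, which gives $\rho^k/2\le\psi_k\le1-\rho^k/2$.

For $D=\{v>1/2\}$ or its complement, we have $\mathsf R\mathbf 1_D\le(1+\epsilon)/2$, so (5) is a plan. In it, $\phi'_t$ is supported on $\{\sigma=1\}$ and $\phi_{t-1}$ on $\{\sigma=-1\}$. Hence
$$
\int\phi_{t-1}\,p_0=(1-\epsilon)\int\phi_{t-1}\,p_1=(1-\epsilon)\int\phi'_t\,p_1=\rho\int\phi'_t\,p_0=\rho\int\phi_t\,p_0 .
$$
Since $q_0=p_0$, this gives $q_k(D)=\rho^k/2$. Both endpoints are attained, and Theorem 1 supplies the values between them. Theorem 3 now gives $\Lambda=\log(1/\rho)$. ∎

*Corollary 7.* (a) Take $\epsilon=1/(4\sqrt n)$. The two extremal models of Proposition 6 share the snapshot law $P_\epsilon$. Under $P_\epsilon$, the interval therefore contains both extreme effects with probability at least $0.9$. On that event its length is at least $1-\rho^k\ge1-e^{-2k\epsilon}$.

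Since $\chi^2(P_\epsilon\|P_0)\le\epsilon^2$, the two laws of the sample are within $\frac12(e^{1/16}-1)^{1/2}<0.15$ in total variation. The event thus has probability at least $3/4$ under $P_0$.

For the upper bound, let $\hat\epsilon$ be twice the sample mean of $\sigma(W,V)$. It has mean $\epsilon$ and variance at most $4/n$. Proposition 6 gives $|\mathrm{VDE}_k|\le\min\{1/2,k\epsilon\}$. By Chebyshev's inequality, the interval with endpoints
$$
\pm\min\big\{1/2,\ k(|\hat\epsilon|+9/\sqrt n)\big\}
$$
has coverage at least $1-4/81>0.95$. Its expected length under $P_0$ is at most $\min\{1,22k/\sqrt n\}$.

(b) Fix $\zeta\in(0,1/2)$. For every $\epsilon>0$, Theorem 4 gives regular models with snapshot law $P_\epsilon$ and effects $\pm(1/2-\zeta)$. The interval contains both values with probability at least $0.9$ under $P_\epsilon$. Let $\epsilon\to0$ with $n$ fixed, and then let $\zeta\to0$. ∎
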